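\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Q{{\mathbb Q}}
\def\Z{{\mathbb Z}}
\def\ve{{\bf e}}
\def\ii{{\mathrm i}}
\def\tr{\operatorname{tr}}
\def\spann{\operatorname{span}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\In{\mathrm{in}}
\def\Out{\mathrm{out}}
\def\Dep{\mathrm{dep}}
\def\Arr{\mathrm{arr}}
\def\Pf{\noindent{\it Proof.$\;\;$}}
\def\qed{\hfill$\diamond$\medskip}
\begin{document}

\title{How Long Two Quantum Random Walks Can Agree:\\
Lower Bounds for Equivalence Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A quantum random walk (QRW) on a $K$-regular directed multigraph with
$N\ge2$ vertices, whose position is measured after every step, generates a
stochastic process. Faigle and Sch\"onhuth showed that equivalence of two
such processes can be tested in polynomial time. We prove three
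unconditional limits on such tests. First, the shortest word separating two
inequivalent QRWs has worst-case length $(2-o(1))NK^2$ as $K\to\infty$,
uniformly in $N$. The same construction shows that the known bound $2k^2-1$
for two $k$-dimensional quantum machines with output is asymptotically
optimal, already for one unitary operator followed at every step by a
two-outcome projective measurement. Second, for large $K$, the least total
variation distance between inequivalent QRWs with amplitudes in
$\frac15\Z[\ii]$ is $2^{-\Theta(NK^2)}$. Third, in the model of algebraic
computation trees, every equivalence test for QRWs, even a randomized one,
needs $\Omega(K^\omega)$ operations, where $\omega$ is the exponent of
complex matrix multiplication. We do not have a matching upper bound for
this last result.
\end{abstract}

\section{Introduction}

Let $p$ and $q$ be the probability functions of two stochastic processes
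over a finite alphabet $\Sigma$. The processes are \emph{equivalent} if
$p=q$. Otherwise, their \emph{depth}
\begin{equation}
D(p,q):=\min\{|w| \mid w\in\Sigma^*,\ p(w)\ne q(w)\}
\end{equation}
is the first time at which they differ. The largest depth within a
parametrized class tells us how long the words must be whose probabilities
determine a process in that class. Every test that reports a separating word
has to reach this length.

For \emph{hidden Markov processes (HMPs)} the question goes back to
Blackwell and Koopmans \cite{BK57}. Two inequivalent HMPs with $k_1$ and
$k_2$ hidden states have depth at most $k_1+k_2-1$ \cite{Paz71}. The linear
algebra behind this bound also underlies the polynomial-time equivalence
tests for probabilistic and weighted automata \cite{Tzeng92,KMOWW13}.

\emph{Quantum random walks (QRWs)} \cite{AAKV01} were placed in the same
framework by Faigle and Sch\"onhuth \cite{FS11}. A QRW of \emph{type}
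$(N,K)$ moves on a $K$-regular directed graph with $N=|\Sigma|$ vertices,
where we allow loops and parallel edges. Its wave function has $k=NK$
coordinates, and the current vertex is measured and emitted after each step.
Probabilities are quadratic in the wave function. The test of \cite{FS11}
therefore works in a state space of dimension $n=k^2$, and it takes
$O(Nn^4)$ arithmetic operations.

The same squaring occurs throughout quantum automata theory. Li and Qiu
\cite{LQ06} proved the length bound $k_1^2+k_2^2-1$ for quantum sequential
machines of dimensions $k_1,k_2$. Wang, Liu and Ying \cite{WLY19} proved it
for quantum Mealy machines, roughly halved it for real machines, and gave a
test with $O(k^6)$ operations for fixed alphabets. They also exhibited a
machine of dimension four that violates the classical length bound. We know
of no earlier construction showing that these quadratic length bounds are
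asymptotically attained. Recent separations between quantum and
probabilistic automata \cite{CW26,Zhao26} concern numbers of states, and a
process of large dimension may still be determined by short words. If signed
return amplitudes of orthogonal systems are observed in place of
probabilities, the sharp length bound is linear \cite{Pinheiro26}.

Our main result determines the largest depth of QRWs, including the leading
constant, for every alphabet size.

\begin{theorem}\label{t.depth}
As $K\to\infty$, uniformly in $N\ge2$, the largest depth of two
inequivalent QRWs of type $(N,K)$ is
\begin{equation}
\bigl(2+O(K^{-1/3}\log K)\bigr)\,NK^2 .
\end{equation}
The same holds with the constant $1$ in place of $2$ for inequivalent pairs
consisting of
\begin{enumerate}
\item[(a)] two QRWs of type $(N,K)$ with the same evolution operator;
\item[(b)] two QRWs of type $(N,K)$ with real parameters;
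\item[(c)] a QRW of type $(N,K)$ and an HMP with at most $NK$ hidden states.
\end{enumerate}
\end{theorem}

Thus two binary QRWs of dimension $k$ can agree for $(1-o(1))k^2$ steps and
still differ, while two HMPs with $k$ states that agree for $2k-1$ steps
agree forever.

Approximate equivalence is proposed in \cite{FS11} as the next problem to
study. Our second result gives the accuracy at which it becomes exact
equivalence.

\begin{theorem}\label{t.distance}
Let $N\ge2$ and let $K$ exceed a suitable absolute constant. Consider the
QRWs of type $(N,K)$ whose evolution operators and initial wave functions
have all entries in $\frac15\Z[\ii]$. The least total variation distance
between two inequivalent ones, as laws of infinite sequences, is
$2^{-\Theta(NK^2)}$.
\end{theorem}

Our third result concerns the cost measure of \cite{FS11}, in which inputs
are rational numbers and arithmetic operations have unit cost. The model is
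stated in Section~\ref{sec.runtime}.

\begin{theorem}\label{t.runtime}
Let $N\ge2$. Every randomized algebraic computation tree that decides
equivalence of QRWs of type $(N,K)$ with error probability less than $1/2$
needs $\Omega(K^\omega)$ arithmetic operations in the worst case, where
$\omega$ is the exponent of matrix multiplication over $\C$. This holds even
if the two walks have the same evolution operator and all parameters are
real and rational.
\end{theorem}

\begin{remark}
Theorem~\ref{t.runtime} rules out a randomized test of linear cost for a
fixed alphabet unless $\omega=2$. It does not determine the optimal
runtime. For fixed $N$ it gives $\Omega(k^\omega)$, whereas the randomized
test of \cite{KMOWW13}, applied to QRWs, amounts to $O(k^2)$ products of
$k\times k$ matrices.
\end{remark}

\begin{remark}
Our examples start in a superposition of two parts, whose relative phase is
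invisible until both parts reach a detector simultaneously. To delay this
event we use cycles of coprime lengths. This is a standard device for
forcing long words in intersections of regular languages (see
e.g.\ \cite{AS09}). The constant $2$ requires more: the two parts must run
through nearly all pairs of coordinates with a common vertex, and must do so
four times. The proof of Theorem~\ref{t.runtime} uses the generic-path
method for randomized tests of B\"urgisser, Karpinski and Lickteig
\cite{BKL93} and a perturbation argument of B\"urgisser \cite{Bue04}.
\end{remark}

\subsection{Organization of Sections}

Section~\ref{sec.finitary} recalls the linear algebra that bounds the depth.
Section~\ref{sec.param} defines the models and derives the upper bounds of
Theorem~\ref{t.depth}. Section~\ref{sec.prob} gives a formula for the
probabilities of a special class of walks. Section~\ref{sec.words}
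constructs the extremal walks and completes the proofs of
Theorems~\ref{t.depth} and~\ref{t.distance}. Section~\ref{sec.runtime}
proves Theorem~\ref{t.runtime} and lists what remains open.

\section{Finitary Random Processes}\label{sec.finitary}

We identify a process $(X_t)$ over $\Sigma$ with its probability function
\begin{equation}
p(a_1\ldots a_t)=\Pr\{X_1=a_1,\ldots,X_t=a_t\}.
\end{equation}
The total variation distance between the laws of two processes is
\begin{equation}\label{eq.tv}
d_{TV}(p,q)=\sup_{t\ge1}\ \frac12\sum_{w\in\Sigma^t}|p(w)-q(w)|.
\end{equation}
All processes below are \emph{finitary}: their probabilities are obtained by
applying one linear map per symbol in a finite-dimensional space. We use the
classical argument of \cite{Paz71} in the following form.

\begin{lemma}\label{l.chain}
Let $p\ne q$ and $D=D(p,q)$. Suppose that a vector $x(w)$ in a real vector
space is given for every nonempty word $w$, and that
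\begin{equation}
x(wa)=T_a\,x(w)\qquad\text{and}\qquad p(w)-q(w)=\eta(x(w))
\end{equation}
for linear maps $T_a$ and a linear functional $\eta$. Then the vectors
$x(w)$ with $1\le|w|<D$ span a space of dimension at least $D-1$.
\end{lemma}

\Pf Put $V_t=\spann\{x(w)\mid 1\le|w|\le t\}$, so $V_0=\{0\}$. Since
$V_{t+1}=V_1+\sum_aT_aV_t$, the chain is constant as soon as two consecutive
spaces coincide. The functional $\eta$ vanishes on $V_{D-1}$ but not on
$V_D$. Hence $V_0\subsetneq V_1\subsetneq\cdots\subsetneq V_D$.\qed

\section{Parametrizations and the Depth Problem}\label{sec.param}

\subsection{Hidden Markov Processes}

An HMP is given by a Markov chain on a finite set of hidden states, with
initial distribution $\pi$ and transition matrix $M$, together with a
distribution on $\Sigma$ for each state. Each visited state emits one symbol
according to its distribution.

\subsection{Quantum Random Walks}

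A \emph{measured system} consists of a finite set $E$ of \emph{cells}, a
labeling $\lambda:E\to\Sigma$, a unitary \emph{evolution operator} $U$ on
$\C^E$, and a unit vector $\psi_0\in\C^E$. We write $\ve_e$ for the basis
vector of the cell $e$, and $P_a$ for the orthogonal projection onto the
span of the cells labeled $a$. The system generates the process
\begin{equation}\label{eq.qrw}
p(w)=\|\varphi(w)\|^2,\qquad
\varphi(a_1\ldots a_t):=(P_{a_t}U)\cdots(P_{a_1}U)\,\psi_0 .
\end{equation}

A \emph{QRW of type $(N,K)$} is a measured system in which $E$ is the edge
set of a $K$-regular directed graph on $\Sigma$, $|\Sigma|=N$, and
$\lambda(e)$ is the tail of $e$. This is the model of \cite{FS11}. The
process depends on the graph only through $\lambda$, so all that matters is
that each label occurs exactly $K$ times. If each label occurs at most $K$
times, we can \emph{pad} the system to type $(N,K)$ by adding cells on which
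$U$ is the identity and $\psi_0$ vanishes. Padding does not change $p$.

\begin{remark}
The walks of Section~\ref{sec.words} have the form $U=SC$, where $S$
permutes the cells and $C$ commutes with all $P_a$. They are therefore
coined walks, with vertex-dependent coins, on the multigraph in which $e$
leads from $\lambda(e)$ to $\lambda(Se)$. Moreover, one step changes the
label only by $0$ or $\pm1$ modulo $N$. For $3\le K\le N$ they can thus also
be viewed as general QRWs moving along the edges of a circulant graph with
loops but without parallel edges.
\end{remark}

\subsection{Upper Bounds on the Depth}

\begin{proposition}\label{p.upper}
Two inequivalent QRWs of type $(N,K)$ have depth at most $N(2K^2-1)+1$. In
the cases (a), (b), (c) of Theorem~\ref{t.depth}, the depth is at most
\begin{equation}
N(K^2-1)+1,\qquad N(K^2+K-1)+1,\qquad NK^2+NK,
\end{equation}
respectively.
\end{proposition}

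\Pf Let $Q(w)=\varphi(w)\varphi(w)^*$, and define $Q'(w)$ likewise for the
second walk. Then $Q(wa)=(P_aU)Q(w)(P_aU)^*$ and $p(w)=\tr Q(w)$. If $w$
ends in $a$, then $Q(w)$ is a self-adjoint matrix supported on the
$K\times K$ block of $a$. These matrices form a real space of dimension
$K^2$.

Apply Lemma~\ref{l.chain} to $x(w)=(Q(w),Q'(w))$. For $1\le|w|<D$, the two
matrices are supported on the same block and have the same trace. Hence
$D-1\le N(2K^2-1)$. In case (b) they are also real symmetric, which gives
$D-1\le N(K(K+1)-1)$. In case (a) take $x(w)=Q(w)-Q'(w)$. For $1\le|w|<D$
this is a traceless matrix on one block, so $D-1\le N(K^2-1)$. In case (c)
pair $Q(w)$ with the forward vector of the HMP. These pairs lie in a space
of dimension at most $NK^2+NK$, and for $|w|<D$ they lie in the hyperplane
$\eta=0$.\qed

\section{Computing Probabilities}\label{sec.prob}

Call a cell $f$ a \emph{successor} of $e$ if $U_{fe}\ne0$. A measured system
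is \emph{unifilar} if distinct successors of the same cell always have
distinct labels.

Consider a unifilar system with $\psi_0=c_1\ve_{e_1}+c_2\ve_{e_2}$, where
$e_1\ne e_2$ and $c_1c_2\ne0$. For $\nu=1,2$, place \emph{token} $\nu$ on
$e_\nu$ with amplitude $c_\nu$. On reading a symbol $a$, a token on $e$
moves to the successor $f$ labeled $a$, and its amplitude is multiplied by
$U_{fe}$. If there is no such successor, the token \emph{dies}, and its
amplitude is $0$ from then on. Let $\alpha_\nu(w)$ be the amplitude of token
$\nu$ after the word $w$. We call $w$ a \emph{meeting word} if both tokens
survive $w$ and end on the same cell.

The \emph{classical counterpart} of the system is the HMP with state set $E$
in which $e$ emits $\lambda(e)$ and
\begin{equation}
M_{ef}=|U_{fe}|^2,\qquad \pi_f=|c_1U_{fe_1}|^2+|c_2U_{fe_2}|^2 .
\end{equation}

\begin{lemma}\label{l.tokens}
The classical counterpart has the probability function
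$q(w)=|\alpha_1(w)|^2+|\alpha_2(w)|^2$, and
\begin{equation}
p(w)=\begin{cases}
q(w)+2\re\bigl(\alpha_1(w)\overline{\alpha_2(w)}\bigr)
 &\text{if $w$ is a meeting word,}\\
q(w)&\text{otherwise.}
\end{cases}
\end{equation}
If $w$ is a meeting word, then
\begin{equation}\label{eq.after}
\alpha_1(wv)\overline{\alpha_2(wv)}
=q(v\mid w)\,\alpha_1(w)\overline{\alpha_2(w)}
\qquad\text{for all }v\in\Sigma^*,
\end{equation}
where $q(v\mid w)=q(wv)/q(w)$.
\end{lemma}

\Pf Expand (\ref{eq.qrw}) as a sum over paths. By unifilarity, at most one
path with label sequence $w$ starts at $e_\nu$. It contributes
$\alpha_\nu(w)$ times the basis vector of its last cell to $\varphi(w)$, and
it contributes $|\alpha_\nu(w)|^2$ to $q(w)$. This gives the formulas for
$p$ and $q$. After a meeting word $w$, reading $v$ multiplies both
amplitudes by the same factor, whose squared modulus is $q(v\mid w)$.\qed

\section{Long Separating Words}\label{sec.words}

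\subsection{Construction of a Network}\label{ssec.network}

Fix integers $h\ge1$ and $m\ge2$, pairwise coprime integers
$r_1,\ldots,r_m>3m$, and complex numbers $\xi,z$ of modulus $1$. The
alphabet is $\{0,\ldots,\max(h,2)-1\}$. Put $\beta=0$ if $h\ge2$, and
$\beta=1$ if $h=1$. For Theorem~\ref{t.depth} we will take $h=N$; the case
$h=1$ is needed only for Corollary~\ref{c.machines}.

We define the cells and a permutation $S$ of them by listing the cycles of
$S$. Each cycle is described by the cyclic word of its labels.

\subsubsection{Step 1: Rings.}
For $1\le i\le m$, \emph{ring} $i$ is a cycle with the word
\begin{equation}
(0\,1\,\ldots\,(h-1))^{r_i}.
\end{equation}
Its cells labeled $0$ are called \emph{stations} and are denoted, in cyclic
order, by $[i,x]$ with $x\in\Z/r_i\Z$. The cell that follows a station has
the label $1-\beta$.

Let $\mu=\binom m2$, and enumerate the pairs of distinct rings as
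$(i_{s,1},i_{s,2})$, where $1\le s\le\mu$ and $i_{s,1}<i_{s,2}$. For
$\nu\in\{1,2\}$ and $x\in\Z$ define the station
\begin{equation}
\sigma_{s,\nu}(x):=[\,i_{s,\nu},\ 3\,i_{s,3-\nu}+x\,],
\end{equation}
and put
\begin{equation}
\In_{s,\nu}:=\sigma_{s,\nu}(0),\qquad
\Out_{s,\nu}:=\sigma_{s,\nu}(-1),\qquad
\Out_{0,\nu}:=\sigma_{\mu,\nu}(-2).
\end{equation}
These $4\mu+2$ stations are distinct because $r_i>3m$. We write $s^+=s+1$
for $1\le s<\mu$, and $\mu^+=1$.

\subsubsection{Step 2: Shuttles.}
Let $\ell=1+\lceil\log_2(3\mu+3)\rceil$. Choose $3\mu+3$ distinct binary
words
\begin{equation}
u_s,\ v_{s,1},\ v_{s,2}\in\{0,1\}^\ell\qquad(0\le s\le\mu)
\end{equation}
such that $v_{0,2}$ begins with $1-\beta$ and all the others begin with
$\beta$. For $0\le s\le\mu$ and $\nu\in\{1,2\}$, \emph{shuttle} $(s,\nu)$ is
a cycle with the word
\begin{equation}
0\,u_s\,0\,v_{s,\nu}.
\end{equation}
The cells of the two displayed zeros are called $\Dep_{s,\nu}$ and
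$\Arr_{s,\nu}$, in this order. The two runs of $\ell$ cells between them are
the \emph{segments} of the shuttle. Two different segments carry the same
word only if they are the $u_s$-segments of the shuttles $(s,1)$ and $(s,2)$
for some $s$.

\subsubsection{Step 3: Junctions.}
The following disjoint pairs of cells, all labeled $0$, are called
\emph{junctions}:
\begin{equation}
\begin{array}{ll}
\{\Out_{s,\nu},\Dep_{s,\nu}\}\quad&(0\le s\le\mu,\ \nu=1,2),\\[2pt]
\{\In_{s^+,\nu},\Arr_{s,\nu}\}&(1\le s\le\mu,\ \nu=1,2),\\[2pt]
\{\Arr_{0,1},\Arr_{0,2}\}&\text{(the \emph{detector}).}
\end{array}
\end{equation}
The coin operator $C$ acts on each junction by
\begin{equation}\label{eq.R}
R=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}.
\end{equation}
It multiplies the \emph{phase cell} $S(\Dep_{\mu,1})$ by $\xi$ and fixes all
remaining cells. We set
\begin{equation}
U=SC,\qquad
\psi_0=\tfrac35\,z\,\ve_{\In_{1,1}}+\tfrac45\,\ve_{\In_{1,2}},
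\end{equation}
and denote the resulting process by $p_{\xi,z}$.

A cell $e$ outside the junctions has the single successor $Se$. Both cells
of a junction $\{e,e'\}$ have the successors $Se$ and $Se'$. One of these is
labeled $\beta$ and the other $1-\beta$. So the network is unifilar. The
motion of the tokens and the classical counterpart $q$ do not depend on
$\xi$ and $z$.

Each label occurs at most
\begin{equation}\label{eq.size}
r_1+\cdots+r_m+4(\mu+1)(\ell+1)
\end{equation}
times. For $h=1$ this is the total number of cells.

\subsection{Motion of the Tokens}

Put
\begin{equation}
\Lambda:=h\sum_{1\le i<i'\le m}(r_ir_{i'}-2).
\end{equation}

\begin{proposition}\label{p.network}
For every meeting word $w$ there are an integer $j(w)\ge0$ and a real number
$\rho(w)\ne0$, both independent of $\xi$ and $z$, such that
\begin{equation}\label{eq.main}
p_{\xi,z}(w)=q(w)+\rho(w)\re\bigl(z\,\xi^{j(w)}\bigr)
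\qquad\text{and}\qquad |w|\ge(j(w)+1)\Lambda .
\end{equation}
Every integer $j\ge0$ occurs as $j(w)$. For all other words,
$p_{\xi,z}(w)=q(w)$.
\end{proposition}

\Pf Say that the tokens are in \emph{position} $(s,x)$ if, for $\nu=1,2$,
token $\nu$ is on the station $\sigma_{s,\nu}(x)$ or on the other cell of a
junction containing this station. They start in position $(1,0)$. Write
$n_s=r_{i_{s,1}}r_{i_{s,2}}$. We claim that, from position $(s,x)$, every
continuation that leads to a meeting begins with one of the following moves,
and that each of these moves is possible.
\begin{enumerate}
\item[(M1)] Go to position $(s,x+1)$ in $h$ steps.
\item[(M2)] If $x\equiv-1\pmod{n_s}$, read $u_s0$ and reach position
$(s^+,0)$.
\item[(M3)] If $s=\mu$ and $x\equiv-2\pmod{n_\mu}$, read $u_00$ and reach
the two cells of the detector.
\end{enumerate}

The next symbol must be $\beta$ or $1-\beta$, since otherwise both tokens
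die. If it is $1-\beta$, both tokens continue along their rings. There is no
junction before the next station, so we obtain (M1).

Suppose that the next symbol is $\beta$. Both tokens survive it only if both
stations belong to junctions. These junctions are different, because the
stations lie on different rings. The tokens therefore enter two different
segments. Segments are disjoint and contain no junction cells. If the two
segments carry different words, a token dies within $\ell$ steps, and no
meeting has occurred.

Otherwise the two stations are $\Out_{s',1}$ and $\Out_{s',2}$ for some
$s'$. These lie on the rings of pair $s'$, or of pair $\mu$ if $s'=0$. Hence
either $s'=s$, or $s'=0$ and $s=\mu$. In both cases the station of token
$\nu$ is $\Out_{s',\nu}$, as it lies on ring $i_{s,\nu}$. The first case
means that $x\equiv-1$ modulo both $r_{i_{s,1}}$ and $r_{i_{s,2}}$, and the
second that $x\equiv-2$ modulo both. By coprimality these are the conditions
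in (M2) and (M3). The word $u_{s'}0$ is now forced and takes token $\nu$ to
$\Arr_{s',\nu}$. This proves the claim.

The tokens occupy different cells throughout these moves. After (M3), either
of the symbols $0,1$ puts them on the same cell. Consequently, up to their
first meeting, the tokens visit the pairs $1,\ldots,\mu$ in order, exactly
$j+1$ times for some $j\ge0$. The last visit ends with (M3) and all other
visits end with (M2). Every $j\ge0$ is possible. A visit to pair $s$ starts
at $x=0$, so it contains at least $n_s-2$ moves (M1). The first meeting
therefore takes at least $(j+1)\Lambda$ steps.

Up to that time, token $1$ passes the phase cell exactly $j$ times, once in
each move (M2) with $s=\mu$, and token $2$ never passes it. All other
factors picked up by the tokens are real, nonzero and independent of $\xi$
and $z$. So at the first meeting $\alpha_1\overline{\alpha_2}$ equals
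$z\xi^j$ times a nonzero real number that does not depend on $\xi$ and $z$.
For an arbitrary meeting word $w$, let $j(w)$ be the value of $j$ for its
shortest meeting prefix. Lemma~\ref{l.tokens}, including (\ref{eq.after}),
now gives all the assertions.\qed

\subsection{Proof of Theorem~\ref{t.depth}}\label{ssec.proof}

The upper bounds are in Proposition~\ref{p.upper}. For the lower bounds we
choose the ring lengths and then the phases.

\subsubsection{Ring lengths.}
Let $K$ be large. For all $m\le K^{1/3}$, the last term of (\ref{eq.size})
is at most some $B=O(K^{2/3}\log K)$. By the prime number theorem, the
primes in $(K^{2/3},2K^{2/3}]$ have sum $\Omega(K^{4/3}/\log K)$, which
exceeds $K$. Let $r_1,\ldots,r_m$ be the longest initial sequence of these
primes with sum at most $K-B$. Then $2\le m\le K^{1/3}$ and $r_i>3m$, the
quantity (\ref{eq.size}) is at most $K$, and
\begin{equation}
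\sum_i r_i\ge K-B-2K^{2/3},\qquad \sum_i r_i^2\le2K^{5/3}.
\end{equation}
It follows that
\begin{equation}\label{eq.Lambda}
\frac{2\Lambda}{h}=\Bigl(\sum_ir_i\Bigr)^2-\sum_ir_i^2-4\mu
\ \ge\ K^2-O(K^{5/3}\log K).
\end{equation}
None of these choices depends on $h$. Take $h=N$ and pad the network to type
$(N,K)$.

\subsubsection{Phases.}
Compare the two walks with
\begin{equation}
\xi_\pm=\frac{\pm3+4\ii}{5},\qquad z_\pm=-\ii\,\xi_\pm^{-1}.
\end{equation}
For $j=0,1,2,3$, the numbers $\re(z_\pm\xi_\pm^{\,j})=\im(\xi_\pm^{\,j-1})$
are
\begin{equation}
-\tfrac45,\qquad 0,\qquad \tfrac45,\qquad \pm\tfrac{24}{25}.
\end{equation}
By Proposition~\ref{p.network}, the two processes can differ only on meeting
words with $j(w)\ge3$, and they do differ on those with $j(w)=3$. They are
therefore inequivalent and have depth at least $4\Lambda$.

In the three remaining cases compare
\begin{equation}
\text{(a) }\ p_{\ii,\ii}\text{ with }p_{\ii,-\ii},\qquad
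\text{(b) }\ p_{1,1}\text{ with }p_{-1,1},\qquad
\text{(c) }\ p_{\ii,\ii}\text{ with }q.
\end{equation}
Each pair agrees on meeting words with $j(w)=0$ and differs on those with
$j(w)=1$. So each pair is inequivalent and has depth at least $2\Lambda$.
The theorem follows from (\ref{eq.Lambda}).\qed

\subsection{Quantum Machines with Output}

In a QRW all projections $P_a$ have the same rank. Without this requirement,
the network reaches the general bound for quantum machines.

\begin{corollary}\label{c.machines}
For all large $k$ there are two inequivalent measured systems with $k$ cells
over $\{0,1\}$ whose depth is at least $2k^2-O(k^{5/3}\log k)$. Depth at
least $k^2-O(k^{5/3}\log k)$ is attained by two systems with the same
evolution operator, and also by two real systems.
\end{corollary}

\Pf Repeat Section~\ref{ssec.proof} with $h=1$ and with $k$ in place of $K$.
Now (\ref{eq.size}) counts all cells, and we pad to exactly $k$ cells.\qed

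A measured system is a quantum Mealy machine in the sense of \cite{WLY19}:
take one input letter, acting as the identity, and the measurement operators
$P_aU$. An experiment of size $t$ on this machine observes a word of length
at most $t$. Theorems~3.1 and~3.3 of \cite{WLY19} state that experiments of
size $2k^2-1$ suffice for two machines of dimension $k$, that $k^2-1$
suffices for two states of one machine, and that $k(k+1)-1$ suffices for two
real machines. By Corollary~\ref{c.machines}, all three bounds are
asymptotically optimal.

\subsection{Approximate Equivalence}

\noindent{\it Proof of Theorem~\ref{t.distance}.}\;
If all entries lie in $\frac15\Z[\ii]$, then $p(w)$ is an integer multiple
of $25^{-(|w|+1)}$. By Proposition~\ref{p.upper}, two inequivalent walks
differ on a word with $|w|+1\le2NK^2$. Their distance is thus at least
$25^{-2NK^2}$.

For the other direction, take the network with $h=N$, $m=2$, $\xi=1$ and
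$z=\pm1$, and with
\begin{equation}
r_1=r:=\lfloor(K-41)/3\rfloor,\qquad r_2=r+1.
\end{equation}
Its shuttles have $40$ cells in total. Let $F$ be the set of meeting words
that have no shorter meeting prefix. Since $F$ is prefix-free,
\begin{equation}\label{eq.F}
\sum_{w\in F}2\,|\alpha_1(w)\alpha_2(w)|\le\sum_{w\in F}q(w)\le1 .
\end{equation}

For each cell $e$ of ring $1$ with label $a\ne0$, add a new cell $e'$ with
label $a$ and $Se'=e'$, and make $\{e,e'\}$ a junction with coin $R$. Its
successors have the distinct labels $a$ and $a+1\bmod N$, so the system is
still unifilar. Each label occurs at most $3r+41\le K$ times. After padding
we obtain two QRWs $p_+,p_-$ of type $(N,K)$, for $z=\pm1$, with entries in
$\frac15\Z$.

A new junction can affect the moves (M1)--(M3) only when token $1$ is on
ring $1$ and token $2$ is on ring $2$. If token $1$ then enters a new cell,
a symbol $a\ne0$ is repeated, and token $2$ dies. Hence $F$ is unchanged. In
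particular $p_+\ne p_-$, by Lemma~\ref{l.tokens}. On each $w\in F$, token
$1$ passes at least
\begin{equation}
L:=(N-1)\bigl(r(r+1)-2\bigr)=\Omega(NK^2)
\end{equation}
new junctions, and each multiplies its amplitude by $3/5$. For the modified
network, the leftmost sum in (\ref{eq.F}) is therefore at most $(3/5)^L$.

By Lemma~\ref{l.tokens}, $\frac12|p_+(w)-p_-(w)|$ equals
$2|\alpha_1(w)\alpha_2(w)|$ on meeting words and vanishes on all other
words. Group the meeting words of length $t$ by their prefix in $F$, and use
(\ref{eq.after}). Then (\ref{eq.tv}) gives
$d_{TV}(p_+,p_-)\le(3/5)^L$.\qed

Telling $p_+$ from $p_-$ with constant advantage thus takes
$2^{\Omega(NK^2)}$ independent runs, even if each run is observed forever.
By contrast, the depth bound $2k-1$ shows that inequivalent HMPs with $k$
states, whose parameters have a fixed common denominator, are at distance at
least $2^{-O(k)}$.

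\section{Runtimes}\label{sec.runtime}

An \emph{algebraic computation tree} is a finite tree whose inner nodes
either apply one of $+,-,\times,/$ to inputs, real constants and earlier
results, or branch on the sign of such a value. Its leaves accept or reject.
A \emph{randomized} tree is a probability distribution on finitely many such
trees. Its cost is the largest number of arithmetic operations on a path.
The inputs are the entries of the two parametrizations, each given as one
number. On every valid rational input, we require that no division by zero
occurs and that the answer is correct with probability greater than $1/2$.
Nothing is required if an input matrix is not unitary or an input vector is
not normalized.

We first express a trace identity as an equivalence of walks. We then show
that a test for this identity yields a matrix multiplication algorithm.

\subsection{Encoding a Trace}

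\begin{proposition}\label{p.trace}
Let $N\ge2$, $d\ge1$ and $K\ge105d+126$. To all $O_1,O_2,O_3\in SO(d,\Q)$
and $\theta\in\Q\setminus\{0\}$ one can assign two real rational QRWs
$(U,\psi_+)$ and $(U,\psi_-)$ of type $(N,K)$, on a fixed graph, such that:
\begin{enumerate}
\item[(i)] The entries of $U$ are fixed affine functions of the entries of
$O_1,O_2,O_3$.
\item[(ii)] The nonzero entries of $\psi_\pm$ are
$(2,\,2\theta,\,\pm\theta^2)/(\theta^2+2)$, in fixed places.
\item[(iii)] The walks are equivalent if and only if
$\theta=\tr(O_1O_2O_3)$.
\end{enumerate}
\end{proposition}

\Pf Put $t_0=d+4$. We first build a system over five symbols from two
branches. Branch $\nu$ has a set $E_\nu$ of \emph{live} cells and a
\emph{final} cell $f_\nu$. The set $E_1$ consists of the cells
$a_i,y_{3,i},y_{2,i},y_{1,i},b_i$ for $1\le i\le d$ and $c_1,\ldots,c_{t_0}$.
The set $E_2$ consists of $c'_1,\ldots,c'_{t_0}$. Let
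$M_\nu:\Q^{E_\nu}\to\Q^{E_\nu\cup\{f_\nu\}}$ be the linear maps given by the
arcs
\begin{gather*}
a_1\to\cdots\to a_d,\qquad
a_i\to y_{3,i}\to y_{2,i}\to y_{1,i}\to b_i,\qquad
b_1\to\cdots\to b_d\to f_1,\\
c_1\to\cdots\to c_{t_0}\to f_1,\qquad c'_1\to\cdots\to c'_{t_0}\to f_2 .
\end{gather*}
All arcs have weight $1$, except that $c_{t_0}\to f_1$ has weight $-1$.

Choose an integer $\gamma>0$ such that both matrices
$\gamma^2I-M_\nu^TM_\nu$ are positive definite. Diagonalize these quadratic
forms over $\Q$ and write each coefficient as a sum of four rational
squares. This gives rational matrices $G_\nu$ with $4|E_\nu|$ rows and
\begin{equation}
M_\nu^TM_\nu+G_\nu^TG_\nu=\gamma^2I .
\end{equation}
Add one \emph{waste} cell to branch $\nu$ for each row of $G_\nu$. Then
$x\mapsto\gamma^{-1}(M_\nu x,G_\nu x)$ is an isometry from the subspace
$\Q^{E_\nu}$ into the space of the whole branch. By Witt's extension
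theorem, it extends to a rational orthogonal matrix $U_\nu$ on that branch.

Let $\widetilde O$ act as $O_j$ on the cells $y_{j,1},\ldots,y_{j,d}$, for
$j=1,2,3$. Let $\widetilde R$ act as the matrix (\ref{eq.R}) on $(f_1,f_2)$.
Both operators fix all other cells. Put
\begin{equation}
U=\widetilde R\,(U_1\oplus U_2)\,\widetilde O,\qquad
\psi_\pm=\frac{2\,\ve_{a_1}+2\theta\,\ve_{c_1}\pm\theta^2\,\ve_{c'_1}}
{\theta^2+2}.
\end{equation}
These are unit vectors. Label all live cells $0$, the waste cells of the two
branches $1$ and $2$, and the final cells $3$ and $4$.

After the word $0^{t-1}$, where $t\ge1$, the unnormalized wave functions of
the two walks are $\varphi_1\pm\varphi_2$, with $\varphi_\nu$ supported on
$E_\nu$. They have equal norms. If the next symbol is $1$ or $2$, they
become equal up to sign, and they remain so forever. Let $x_\nu(t)$ be the
$f_\nu$-coordinate of $(U_1\oplus U_2)\widetilde O\varphi_\nu$. If the next
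symbol is $3$ or $4$, the wave functions become
\begin{equation}
\tfrac15\bigl(3x_1(t)\mp4x_2(t)\bigr)\ve_{f_1}
\qquad\text{or}\qquad
\tfrac15\bigl(4x_1(t)\pm3x_2(t)\bigr)\ve_{f_2}.
\end{equation}
They are equal up to sign if $x_1(t)x_2(t)=0$, and they have different norms
otherwise. Since $x_2(t)\ne0$ exactly for $t=t_0$, the walks are equivalent
if and only if $x_1(t_0)=0$.

The paths from $a_1$ to $f_1$ that leave the $a$-chain at $a_i$ and enter
the $b$-chain at $b_{i'}$ have length $t_0+i-i'$. Apart from a factor
$\gamma^{-1}$ per step, their total weight is $(O_1O_2O_3)_{i'i}$. Adding
the contribution of the $c$-chain, we get
\begin{equation}
x_1(t_0)=\frac{2\gamma^{-t_0}}{\theta^2+2}\,
\bigl(\tr(O_1O_2O_3)-\theta\bigr).
\end{equation}
So (i)--(iii) hold for this system, which has $5(7d+8)+2=35d+42$ cells.

Finally, encode the five symbols by blocks of three bits. Replace each cell
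$e$ by $(e,1),(e,2),(e,3)$, labeled by the bits of $\lambda(e)$. The new
evolution operator moves $(e,1)$ to $(e,2)$ and $(e,2)$ to $(e,3)$, and it
maps the third layer to the first by $U$. Start in the third layer. The new
process is the block encoding of the old one, so (i)--(iii) persist. There
are $105d+126\le K$ cells, and we pad to type $(N,K)$.\qed

\subsection{From a Test to Matrix Multiplication}

For a complex polynomial $g$, let $L(g)$ be the least number of
multiplications in a division-free computation of $g$, where linear
combinations and constants are free. We use two standard facts; see
\cite{BCS97} for both.
\begin{enumerate}
\item[(F1)] All first partial derivatives of $g$ can be computed together
with at most $3L(g)$ such multiplications \cite{BS83}.
\item[(F2)] If the trilinear form $\tr(XYZ)$ on complex $m\times m$ matrices
is a limit of trilinear forms of tensor rank at most $r$, then
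$m^\omega\le r$ \cite{Bini80}.
\end{enumerate}
The next lemma is a special case of the method of \cite{Bue04}. We include
the proof.

\begin{lemma}\label{l.root}
Let $x=(X,Y,Z)$ consist of three groups of variables. Let $f(x)$ have degree
at most $3$, and let $g(x,\theta)\ne0$ be a polynomial with $g(x,f(x))=0$.
Then the part of $f$ that is trilinear in $X,Y,Z$ is a limit of trilinear
forms of rank at most $18L(g)$.
\end{lemma}

\Pf Write $g=(\theta-f)^eg_0$ with $e\ge1$ and $g_0(x,f(x))\not\equiv0$.
Translating $x$ and $\theta$ changes neither $L(g)$ nor the cubic part of
$f$. So we may assume that $f(0)=0$ and $g_0(0,0)\ne0$. Near the origin we
have $g=H^e$, where $H=(\theta-f)g_0^{1/e}$ is analytic and
$\partial_\theta H(0,0)\ne0$. The implicit function theorem gives an
analytic function $\phi(x,\varepsilon)$ near the origin with
\begin{equation}
H(x,\phi(x,\varepsilon))=H(0,\varepsilon),\qquad
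\phi(0,\varepsilon)=\varepsilon,\qquad \phi(x,0)=f(x).
\end{equation}
In particular, the Taylor coefficients of $\phi(\cdot,\varepsilon)$ tend to
those of $f$ as $\varepsilon\to0$.

Fix a small $\varepsilon\ne0$. Then $\kappa:=\partial_\theta
g(0,\varepsilon)\ne0$. Define polynomials in $x$ by
\begin{equation}
\theta_0=\varepsilon,\qquad
\theta_{j+1}=\theta_j-\kappa^{-1}\bigl(g(x,\theta_j)-g(0,\varepsilon)\bigr).
\end{equation}
Since $g(0,\varepsilon)=g(x,\phi)$, the difference $\theta_{j+1}-\phi$ is
$\theta_j-\phi$ times a power series in $x$ without constant term. Hence
$\theta_3$ agrees with $\phi(\cdot,\varepsilon)$ up to degree $3$, and
$L(\theta_3)\le3L(g)$.

By (F1), the derivatives of $\theta_3$ with respect to the $Z$-variables can
be computed with $9L(g)$ multiplications. The quadratic part of a product is
the product of the linear parts of its factors plus a linear combination of
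their quadratic parts. So the quadratic parts of these derivatives lie in
the span of $9L(g)$ products of two linear forms. The part of such a product
that is bilinear in $X$ and $Y$ has rank at most $2$. Thus the trilinear
part of $\theta_3$ has rank at most $18L(g)$. Now let $\varepsilon\to0$.\qed

\noindent{\it Proof of Theorem~\ref{t.runtime}.}\;
Let $K$ be large, and put $m=\lfloor(K-126)/630\rfloor$ and $d=6m$. Run a
randomized tree of cost $T$ on the inputs of Proposition~\ref{p.trace}.
Write $O=(O_1,O_2,O_3)$ and $\tau(O)=\tr(O_1O_2O_3)$. The variety
$\Gamma=SO(d,\C)^3$ is irreducible, and its rational points are Zariski
dense by the Cayley parametrization.

Represent every value in every tree as a formal quotient of two real
polynomials in $(O,\theta)$. By (i) and (ii), the inputs need one
multiplication in total. Each arithmetic operation on quotients needs at
most three more. We obtain a finite set $\mathcal G$ of numerators and
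denominators, all with $L(g)\le3T+1$. Their signs at a valid input determine
the path taken in every tree.

We claim that some $g\in\mathcal G$ satisfies
\begin{equation}\label{eq.g}
g\not\equiv0\ \text{ on }\Gamma\times\C
\qquad\text{and}\qquad
g(O,\tau(O))=0\ \text{ for all }O\in\Gamma .
\end{equation}
Suppose not. By irreducibility and density, there is a rational $O\in\Gamma$
with $\tau(O)\ne0$ such that each $g\in\mathcal G$ either vanishes on all of
$\Gamma\times\C$ or is nonzero at $(O,\tau(O))$. For a small rational
$\delta\ne0$, all signs are then the same at $(O,\tau(O))$ and at
$(O,\tau(O)+\delta)$. Both inputs are accepted with the same probability.
By (iii), only the first is an equivalent pair. This contradiction proves
the claim.

Orthogonal matrices satisfy quadratic relations that a test might exploit.
We remove this possibility by restricting $g$ to affine subspaces of
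$\Gamma$. Let $X,Y,Z$ be $m\times m$ matrices of variables, and put
\begin{equation}
A_1=\begin{pmatrix}I&X&0\\0&I&0\\0&0&I\end{pmatrix},\quad
A_2=\begin{pmatrix}I&0&0\\0&I&Y\\0&0&I\end{pmatrix},\quad
A_3=\begin{pmatrix}I&0&0\\0&I&0\\Z&0&I\end{pmatrix}.
\end{equation}
The matrices $A_j\oplus(A_j^{-1})^T$ have determinant $1$ and preserve the
quadratic form $(u,v)\mapsto u^Tv$ on $\C^{3m}\oplus\C^{3m}$. Over $\C$ this
form is equivalent to the sum of squares. So there is a constant invertible
matrix $J$ such that
\begin{equation}
B_j:=J\bigl(A_j\oplus(A_j^{-1})^T\bigr)J^{-1}\in SO(d,\C)
\qquad\text{for all }X,Y,Z.
\end{equation}
Since $A_j^{-1}=2I-A_j$, the entries of $B_j$ are affine in the variables.
Moreover,
\begin{equation}\label{eq.B}
\tau(B_1,B_2,B_3)=\tr(A_1A_2A_3)+\tr(A_3^{-1}A_2^{-1}A_1^{-1})
=6m+\tr(XYZ).
\end{equation}

Let $O\in\Gamma$ be such that $g(O,\cdot)$ is not the zero polynomial, and
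write $OB=(O_1B_1,O_2B_2,O_3B_3)$. The polynomial $g(OB,\theta)$ in
$X,Y,Z,\theta$ is nonzero, as one sees at $X=Y=Z=0$. It needs at most $3T+1$
multiplications, and by (\ref{eq.g}) it vanishes for $\theta=\tau(OB)$. By
Lemma~\ref{l.root}, the trilinear part of $\tau(OB)$ is a limit of forms of
rank at most $18(3T+1)$.

The admissible $O$ form a nonempty Zariski open subset of $\Gamma$, which is
dense in the Euclidean topology. Let $O$ tend to $(I,I,I)$. By (\ref{eq.B}),
$\tr(XYZ)$ is also a limit of forms of rank at most $18(3T+1)$. Now (F2)
gives
\begin{equation}
18(3T+1)\ge m^\omega ,
\end{equation}
and so $T=\Omega(K^\omega)$.\qed

\subsection{Conclusive Remarks}

The squared dimension in the equivalence tests for quantum random walks
reflects a property of the processes themselves: words of length
$(2-o(1))NK^2$ can be necessary to separate two walks, and length $2NK^2$
always suffices. We have not determined the second-order term. For the
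runtime, with a fixed alphabet and $n=k^2$, Theorem~\ref{t.runtime} shows
that the exponent $4$ of \cite{FS11} cannot be lowered below $\omega/2$ by
any algebraic computation tree. The optimal exponent remains open. The proof
relies on interference between two branches, and we do not know whether
randomized equivalence tests for HMPs with $k$ states also need
$\Omega(k^\omega)$ operations.

\begin{thebibliography}{99}

\bibitem{AAKV01}
D.~Aharonov, A.~Ambainis, J.~Kempe and U.~Vazirani:
``Quantum walks on graphs'',
{\em Proc.\ 33rd ACM STOC}, pp.~50--59, 2001.

\bibitem{AS09}
T.~Ang and J.~Shallit:
``Length of the shortest word in the intersection of regular languages'',
arXiv:0910.1528, 2009.

\bibitem{BS83}
W.~Baur and V.~Strassen:
``The complexity of partial derivatives'',
{\em Theoretical Computer Science}, vol.~22, pp.~317--330, 1983.

\bibitem{Bini80}
D.~Bini:
``Relations between exact and approximate bilinear algorithms.
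Applications'',
{\em Calcolo}, vol.~17, pp.~87--97, 1980.

\bibitem{BK57}
D.~Blackwell and L.~Koopmans:
``On the identifiability problem for functions of finite Markov chains'',
{\em Annals of Mathematical Statistics}, vol.~28, pp.~1011--1015, 1957.

\bibitem{Bue04}
P.~B\"urgisser:
``The complexity of factors of multivariate polynomials'',
{\em Foundations of Computational Mathematics}, vol.~4, pp.~369--396, 2004.

\bibitem{BCS97}
P.~B\"urgisser, M.~Clausen and M.A.~Shokrollahi:
{\em Algebraic Complexity Theory}, Springer, 1997.

\bibitem{BKL93}
P.~B\"urgisser, M.~Karpinski and T.~Lickteig:
``On randomized semi-algebraic test complexity'',
{\em Journal of Complexity}, vol.~9, pp.~231--251, 1993.

\bibitem{CW26}
Z.~Chen and J.~Wu:
``On the simulation cost of quantum finite automata'',
arXiv:2605.10682, 2026.

\bibitem{FS11}
U.~Faigle and A.~Sch\"onhuth:
``Efficient tests for equivalence of hidden Markov processes and quantum
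random walks'',
{\em IEEE Transactions on Information Theory}, vol.~57, pp.~1746--1753,
2011; arXiv:0808.2833.

\bibitem{KMOWW13}
S.~Kiefer, A.S.~Murawski, J.~Ouaknine, B.~Wachter and J.~Worrell:
``On the complexity of equivalence and minimisation for $\Q$-weighted
automata'',
{\em Logical Methods in Computer Science}, vol.~9(1:8), 2013.

\bibitem{LQ06}
L.~Li and D.~Qiu:
``A polynomial-time algorithm for the equivalence between quantum
sequential machines'',
arXiv:quant-ph/0604085, 2006.

\bibitem{Paz71}
A.~Paz:
{\em Introduction to Probabilistic Automata}, Academic Press, 1971.

\bibitem{Pinheiro26}
M.J.~Pinheiro:
``Sharp word-length bounds for distinguishing orthogonal systems by return
amplitudes'',
arXiv:2612.30209, 2026.

\bibitem{Tzeng92}
W.-G.~Tzeng:
``A polynomial-time algorithm for the equivalence of probabilistic
automata'',
{\em SIAM Journal on Computing}, vol.~21, pp.~216--227, 1992.

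\bibitem{WLY19}
Q.~Wang, J.~Liu and M.~Ying:
``Equivalence checking of quantum finite-state machines'',
arXiv:1901.02173, 2019.

\bibitem{Zhao26}
Y.~Zhao:
``Hankel submatrices with bounded word length: dimension tradeoffs in
probabilistic and quantum automata'',
arXiv:2610.21797, 2026.

\end{thebibliography}
\end{document}
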